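# Polynomial Approximation Governs Differentially Private Nash Equilibrium Seeking in Large Signed Network Games

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how accurately a large linear quadratic game can be solved in a given time when its influence network is private and every message is overheard. Messages and local computations are unrestricted. The games have real actions, signed weights and no hub players, and the influence matrix $G$ ranges over a well-conditioned, basis-free class. Let $n$ be the number of players and $\tau$ the adjacency radius divided by the privacy budget. Suppose that $\tau$ vanishes fast enough for the noise in one best response to be negligible, while $n\tau^2/\ln n\to\infty$. We prove that the minimax error after $T$ broadcasts converges to the error of the best approximation of $(I-G)^{-1}$ by a polynomial in $G$ of degree less than $T$. This holds for the class itself under metric differential privacy, and after a vanishing enlargement of the class under ordinary differential privacy. When $n\tau^6/\ln n\to\infty$, we also treat unlimited horizons. For networks near the normal matrices with spectrum in a compact set $\Sigma$, the error can be driven to zero if and only if $\Sigma$ does not separate $1$ from infinity. In this regime, on the class of all games with given norm and resolvent bounds, no private algorithm has asymptotically smaller worst-case error than the constant estimate zero.**

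***Index Terms*—Differential privacy, distributed computation, linear quadratic network game, lower bounds, polynomial approximation.**

## I. Introduction

In a linear quadratic network game, the Nash equilibrium solves $(I-G)a^*=b$, where $G$ records peer influences and $b$ records marginal benefits [2]. Each player knows one row of this system. Wang, Ding, Leng, Ren and Shi [1] asked how the players can compute the whole equilibrium while an eavesdropper reads their messages. They proposed algorithms that protect $b$, or both $b$ and $G$, and bounded their errors.

These bounds leave open what the best algorithm can do. If only $b$ is private, one broadcast of the rows and of noisy benefits suffices. Once $G$ is private, it is unclear how long the players must communicate, and whether every well-conditioned game can be solved at all. We show that in large networks both questions reduce to classical polynomial approximation.

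### A. Related Work

Private equilibrium seeking has been studied through perturbation of messages [1], [3] and of payoffs [1], [4]. These works analyze particular algorithms. Under local edge privacy, Katz centrality is computed in [5] by a clipped noisy iteration, of which our Algorithm 1 is a direct variant. Lower bounds and the role of interaction are studied for subgraph counts in [6], [7].

Polynomial methods are known to be optimal, or nearly so, among algorithms that use matrix-vector products [8], [13], [14]. Their dependence on the shape of the spectrum is classical [9] and has been applied to games [10]. The multi-round distributed lower bounds of [11], [12] assume that iterates stay in prescribed spans. We borrow from them the placement of alternate links of a chain on two distant sets of nodes.

The closest work is that of Dereziński, Epperly and Meyer [14]. They show that an orthogonal system requires linearly many products when the transpose is unavailable. We use the same hard instance, and the technique of conditioning a random matrix on a subspace [13], [14].

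These lower bounds do not apply to private players, who may publish nonlinear functions of their rows and who, in an undirected network, share each weight with another player. Our proof handles this through likelihood gradients, as in private estimation [15], together with row sampling [16].

### B. Contributions

The following statements hold for the games and asymptotic regimes of Section II.

*Exact error at every horizon:* For every admissible class, the limiting minimax error after $T$ broadcasts equals a polynomial approximation error, including its constant (Theorem 3). For $\|G\|\le\rho<1$ it is $\rho^T/(1-\rho^2)$.

*The communication graph:* If two large groups of players are $\Delta$ hops apart, then $T$ steps provide at most $\lceil T/\Delta\rceil$ terms of the polynomial. This bound is nonasymptotic (Theorem 2).

*Solvability:* For spectral classes, a topological condition decides whether private equilibrium seeking is possible with unlimited time (Theorem 4).

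### C. Paper Outline

Section II states the problem. Sections III and IV treat finite and unlimited horizons. Section V contains the proofs, and Section VI concludes.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_1$ the sum of absolute entries. $P_V$ and $P_V^\perp$ project onto $V$ and $V^\perp$. Polynomials have real coefficients.

## II. Problem Formulation

### A. Quadratic Network Games

Player $i\in\{1,\dots,n\}$ chooses $a_i\in\mathbb R$ and receives $b_ia_i-a_i^2/2+\sum_jg_{ij}a_ia_j$, where $g_{ii}=0$. If $I-G$ is invertible, the unique equilibrium is $a^*=(I-G)^{-1}b$.

**Definition 1.** A class $\mathfrak S$ of real square matrices is *admissible*, with constants $L,M\ge1$ and $c>0$, if:

1. it is closed under orthogonal similarity and direct sums;
2. it contains the $1\times1$ matrices in $[-c,c]$;
3. $\|S\|\le L$ and $\|(I-S)^{-1}\|\le M$ for all $S\in\mathfrak S$.

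Let $\mathfrak S^\delta$ consist of the matrices within spectral distance $\delta$ of $\mathfrak S$. It is admissible for $\delta\le1/(2M)$. For a unit vector $\beta$, put
$$E_K(S,\beta)=\min_{\deg p<K}\|(I-S)^{-1}\beta-p(S)\beta\|,$$
$$E_K(\mathfrak S)=\inf_{\deg p<K}\ \sup_{S\in\mathfrak S}\|(I-S)^{-1}-p(S)\|.$$

The next assumption fixes the scale and excludes hub players.

**Assumption 1.** For a known $\ell\ge1$, we have $\|b\|^2\le n$ and $\|G^kb\|_\infty\le\ell\|G\|^k$ for $0\le k<n$.

### B. Distributed Computing with Differential Privacy

Player $i$ holds $b_i$ and row $i$ of $G$. The players communicate over a public, connected, undirected graph. At each of $T$ steps, every player sends a random message whose law depends on its data and on the earlier messages of itself and its neighbors. Private coins and public randomness are allowed, but shared secret keys are not. The estimate $\hat a$ is any function of the full transcript $\mathcal M(\mathcal D)$, where $\mathcal D=(b,G)$.

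**Definition 2.** Let $0<\epsilon\le1$, $\mu>0$ and $\tau=\mu/\epsilon$. An algorithm is *private* if, as in [1],
$$\mathbb P(\mathcal M(\mathcal D)\in\cdot)\le e^{\epsilon}\,\mathbb P(\mathcal M(\mathcal D')\in\cdot)$$
whenever $\|\mathcal D-\mathcal D'\|_1\le\mu$. It is *metrically private* [17] if this holds for all pairs with $\epsilon$ replaced by $\|\mathcal D-\mathcal D'\|_1/\tau$.

Metric privacy implies privacy. Define the minimax error
$$\mathcal R_n(\mathfrak S,T)=\inf\ \sup\ \big(\mathbb E\|\hat a-a^*\|^2/n\big)^{1/2}.$$
The infimum is over private $T$-step algorithms. The supremum is over games with $G\in\mathfrak S$ that satisfy Assumption 1. Write $\mathcal R_n^\circ$ for the same quantity under metric privacy.

### C. Model Rationale

Our limits are taken as $n\to\infty$ with
$$\ell^2/\ln n\to\infty,\qquad \ell\tau\to0,\qquad n\tau^2/\ln n\to\infty. \tag{1}$$
The first condition admits vectors with Gaussian-like entries. The second makes the noise in one private best response negligible.

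The third condition is necessary up to its logarithm. Publishing all entries with Laplace noise perturbs $G$ by $O(\sqrt n\tau)$ in expected spectral norm [18]. Thus one broadcast gives vanishing error when $n\tau^2\to0$.

Unlike [1], we do not require $b$, the actions, or $(I-G)^{-1}$ to be nonnegative. Our hard games contain both complements and substitutes.

## III. The Optimal Error at a Finite Horizon

### A. The Algorithm

To *flood* a value is to relay it to all players. This takes $D$ steps, where $D$ is the diameter of the communication graph.

**Algorithm 1** (Private polynomial iteration)

**Input:** $p(z)=\sum_{k<K}p_kz^k$ with $K\le n$, and $B=\ell L^K$. All $\xi_i(k)$ are independent Laplace variables of scale $KB\tau$.

1. Player $i$ floods $x_i(0)=b_i+\xi_i(0)$.
2. For $k=1,\dots,K-1$, player $i$ floods $x_i(k)=\sum_jg_{ij}[x_j(k-1)]_B+\xi_i(k)$, where $[\cdot]_B$ clips to $[-B,B]$.

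**Output:** $\hat a=\sum_kp_kx(k)$ at every player.

### B. Main Results

Fix an admissible class $\mathfrak S$.

**Theorem 1.** *Algorithm 1 is metrically private and takes $KD$ steps. For $G\in\mathfrak S$ under Assumption 1,*
$$\big(\mathbb E\|\hat a-a^*\|^2/n\big)^{1/2}\le\|(I-G)^{-1}-p(G)\|+\sqrt2K^2L^{2K}\ell\tau\sum_k|p_k|.$$

The central result is a converse for all algorithms.

**Theorem 2.** *Suppose the communication graph has two sets of $n_0$ players at distance at least $\Delta$, a positive integer. Let $S\in\mathfrak S$ have even size $d$, and let $\beta$ be a unit vector. Assume $\tau\le1/(6M)$ and $\ell^2\ge8d\ln n$. Put*
$$K=\lceil T/\Delta\rceil,\qquad \eta=\left(\frac{d^5\min\{T,d^3/\tau^2\}^2\ln n}{n_0\tau^2}\right)^{1/3}.$$
*Then, with $C$ depending only on $L,M,c$,*
$$\mathcal R_n^\circ(\mathfrak S,T)\ge\sqrt{2n_0/n}\,(1-C\eta)E_K(S,\beta),$$
$$\mathcal R_n(\mathfrak S^{3\tau},T)\ge\sqrt{2n_0/n}\,\big[(1-C\eta)E_K(S,\beta)-C\tau\big].$$

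The proof studies the gradient of the transcript's log-likelihood with respect to the network. Privacy bounds each row of this matrix, and each player can compute its own row. A small random sample of players therefore identifies all directions in which the messages are strongly informative. We reveal the network in those directions and show that the rest stays hidden.

**Theorem 3.** *Assume (1).*

*(i) On complete communication graphs, for every fixed $T\ge1$,*
$$\lim_n\mathcal R_n^\circ(\mathfrak S,T)=\lim_n\mathcal R_n(\mathfrak S^{3\tau},T)=E_T(\mathfrak S).$$

*(ii) Assume also $n\tau^6/\ln n\to\infty$. Let the communication graphs have diameters $D_n$ and contain two sets of at least $n/4$ players at distance at least $\Delta_n\ge1$. For every fixed $K\ge1$, both errors have upper limit at most $E_K(\mathfrak S)$ at $T=KD_n$, and lower limit at least $E_K(\mathfrak S)/\sqrt2$ at $T=K\Delta_n$.*

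On paths, rings and square grids, $\Delta_n$ can be taken proportional to $D_n$.

### C. Examples

*Directed networks.* For the class $\|S\|\le\rho<1$,
$$E_T=\frac{\rho^T}{1-\rho^2}.$$
Indeed, take $p(z)=\sum_{k<T-1}z^k+z^{T-1}/(1-\rho^2)$. Its error is
$$\frac{z^{T-1}(z-\rho^2)}{(1-z)(1-\rho^2)}.$$
This function has the stated modulus on $|z|=\rho$ and has $T$ zeros inside. By Rouché's theorem, no polynomial of degree less than $T$ does better on that circle. Scaled rotations give the lower bound for the class, and von Neumann's inequality gives the upper bound.

Thus noisy best response started from $b/(1-\rho^2)$ is asymptotically minimax among all private algorithms. By continuity in $\rho$, no enlargement of this class is needed.

*Undirected networks.* For symmetric $S$ with $\|S\|\le\rho<1$, Chebyshev's formula for approximating a simple pole on an interval [19] gives
$$E_T=\frac{\rho}{1-\rho^2}\left(\frac{\rho}{1+\sqrt{1-\rho^2}}\right)^{T-1}.$$
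At $\rho=0.99$, each further decimal digit costs about 16 broadcasts for undirected networks and about 229 for directed ones.

## IV. Solvability with an Unlimited Horizon

Let $\Sigma\subset\mathbb C$ be compact and closed under conjugation, with $[-c,c]\subset\Sigma$ and $1\notin\Sigma$. The real normal matrices with spectrum in $\Sigma$ form an admissible class $\mathfrak N$. Let $\mathcal U$ be the component of $\mathbb C\setminus\Sigma$ containing $1$.

**Theorem 4.** *Assume (1) and $n\tau^6/\ln n\to\infty$. For every sufficiently small fixed $\delta>0$ and any connected communication graphs, the following hold.*

*(i) If $\mathcal U$ is unbounded, then $\inf_T\mathcal R_n(\mathfrak N^\delta,T)\to0$.*

*(ii) If $\mathcal U$ is bounded, then*
$$\liminf_n\ \inf_T\mathcal R_n(\mathfrak N^\delta,T)\ge\frac1{\sup_{z\in\mathcal U}|1-z|}.$$

**Corollary 1.** *Let $M\ge2$, and let $\mathfrak S$ consist of all $S$ with $\|S\|\le2$ and $\|(I-S)^{-1}\|\le M$. In the regime of Theorem 4, $\inf_T\mathcal R_n(\mathfrak S,T)\to M$. The estimate $\hat a=0$ attains this limit.*

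## V. Proofs of Statements

### A. Proof of Theorem 1

Given the earlier releases, replacing $\mathcal D$ by $\mathcal D'$ moves the mean of $x(k)$ by at most $B\|\mathcal D-\mathcal D'\|_1$ in $\ell_1$. Multiplying the $K$ Laplace density ratios proves metric privacy. Relayed messages are functions of these releases.

By Assumption 1, clipping does not increase the distance from $x(k)$ to $G^kb$. Hence $t_k=(\mathbb E\|x(k)-G^kb\|^2/n)^{1/2}$ satisfies $t_k\le Lt_{k-1}+\sqrt2KB\tau$, with $t_{-1}=0$. The triangle inequality completes the proof. ∎

### B. A Layered Input

Fix $d\ge2$, $N=dm$, and a unit vector $v\in\mathbb R^m$. Let $S$ be a $d\times d$ upper Hessenberg matrix, meaning $s_{kl}=0$ for $k>l+1$, with $\|S\|\le L$. Split $\mathbb R^N$ into $d$ *layers* $\mathbb R^m$. Draw independent Haar orthogonal matrices $O_1,\dots,O_d$, and set
$$O=\operatorname{diag}(O_1,\dots,O_d),\quad A=O(S\otimes I_m)O^\top,\quad u_k=O(e_k\otimes v). \tag{2}$$
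Then $Au_l=\sum_ks_{kl}u_k$. *Party* $i\le N$ holds row $i$ of $A$ and entry $i$ of $u_1$.

A *$K$-phase protocol* is a finite sequence of batches, grouped into possibly empty phases $0,\dots,K$. In phase $j$, the parties in layers congruent to $j$ modulo 2 form the *speaking side*. The others form the *silent side*.

In batch $s$, given the data and the transcript $\Pi_{s-1}$, the speaking parties send independent messages. Each message has a positive density, relative to a data-independent kernel, that depends only on $\Pi_{s-1}$ and the sender's data. Messages whose conditional law does not depend on the data may be inserted between batches.

Let $\mathcal L_{i,s}$ be the product of the densities of party $i$ up to batch $s$. The protocol has *score bound* $J$ if $\mathcal L_{i,s}$ is continuously differentiable in the party's row and $\|\nabla\ln\mathcal L_{i,s}\|^2\le J$. Let $\Gamma_s$ be the matrix with these gradients as rows. We use two facts.

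- The likelihood of $\Pi_s$ is $\prod_i\mathcal L_{i,s}$. Row $i$ of $\Gamma_s$ is determined by $\Pi_{s-1}$ and by party $i$'s data and new message.
- Given $O$, the process $\Gamma_s$ is a martingale starting at zero, and its rows have conditionally independent increments. The martingale property follows by differentiating the identity that a density integrates to one. The score bound justifies the differentiation.

**Lemma 1.** *Suppose each player of a game either has fixed data or is assigned to one party, with data affine in that party's data. Suppose that changing a party's row by $x$ changes the game's data by at most $w\|x\|_1$, where $w\ge1$. Suppose also that the messages of a private algorithm can be ordered causally into batches and phases as above.*

*Run the algorithm with $A$ replaced by $A+\sigma Z$, where $Z$ has independent standard Gaussian entries and $\sigma=\tau/\sqrt N$. The result is a protocol with score bound*
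$$J=16w^2N/\tau^2. \tag{3}$$
*For a metrically private algorithm, every $\sigma>0$ works.*

*Proof.* By privacy, all transcript laws are equivalent. Take the message kernels at zero party data as references, and let $\mathcal L^0(x)$ be one party's likelihood factor at row $x$ before noise is added. Group privacy gives
$$|\ln\mathcal L^0(x)-\ln\mathcal L^0(x')|\le\epsilon_0+w\|x-x'\|_1/\tau,$$
with $\epsilon_0=\epsilon$, or $\epsilon_0=0$ in the metric case. By Fubini's theorem, for almost every transcript this holds for almost all pairs. The function
$$f(x)=\operatorname*{ess\,inf}_{x'}\{\ln\mathcal L^0(x')+w\|x-x'\|_1/\tau\}$$
is therefore $w\sqrt N/\tau$-Lipschitz, and $f\le\ln\mathcal L^0\le f+\epsilon_0$ almost everywhere.

The rows of $Z$ are independent, so the new factor is $\mathcal L(x)=\int\mathcal L^0(x+\sigma\zeta)\,d\gamma(\zeta)$, with $\gamma$ standard Gaussian. Let $\pi$ be the probability measure proportional to the integrand times $\gamma$, and put $t=\sqrt{2\operatorname{KL}(\pi\|\gamma)}$.

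The Gaussian transport inequality [20] gives $|\mathbb E_\pi F-\mathbb E_\gamma F|\le t$ for every 1-Lipschitz $F$. Together with Jensen's inequality, it yields
$$t^2/2\le(\mathbb E_\pi-\mathbb E_\gamma)\ln\mathcal L^0(x+\sigma\zeta)\le\epsilon_0+w\sigma\sqrt N\,t/\tau.$$
Consequently,
$$\|\nabla\ln\mathcal L\|=\|\mathbb E_\pi\zeta\|/\sigma\le t/\sigma\le2w\sqrt N/\tau+\sqrt{2\epsilon_0}/\sigma\le\sqrt J.\qquad∎$$

**Lemma 2.** *Let $r\le N\le J$. Draw a list $R$ of $r$ independent uniform parties, independently of the input and the protocol. Write $X_R$ for the listed rows of $X$. There is a random $\Lambda\ge0$ with $\mathbb E\Lambda^2\le CNJ\ln(NJ)/r$, for an absolute constant $C$, such that*
$$\|Xx\|\le\sqrt{2N/r}\,\|X_Rx\|+\Lambda\|x\|,\qquad \|X\|_F\le\sqrt{2N/r}\,\|X_R\|_F+\Lambda. \tag{4}$$
*These inequalities hold simultaneously for all $x$ and all $X$ obtained from some $\Gamma_t-\Gamma_s$ by zeroing the rows of one side.*

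*Proof.* The matrix Chernoff bound [21] states that independent positive semidefinite matrices of size at most $N$, of norm at most $\kappa$ and with expected sum $I$, have sum at least $I/2$ except with probability $Ne^{-1/(8\kappa)}$.

Fix $X$ with rows $x_i$ satisfying $\|x_i\|^2\le4J$. For $0<\lambda\le4NJ$, put $Y=X^\top X+\lambda I$. Apply the bound to the matrices $Y^{-1/2}(Nx_ix_i^\top+\lambda I)Y^{-1/2}/r$, for $i\in R$. It gives
$$X^\top X\preceq(2N/r)X_R^\top X_R+\lambda I$$
except with probability $Ne^{-r\lambda/(64NJ)}$. For larger $\lambda$ this inequality is automatic. Applying it to the column of row norms gives the Frobenius version.

Mark time zero, and then each first time that $\Gamma$ has moved more than 1 in Frobenius norm since the last mark. Martingale orthogonality bounds the expected number of marks by $1+NJ$. The marks are independent of $R$.

Take a union bound over pairs of marks and both sides, integrate in $\lambda$, and apply Jensen's inequality to the logarithm of the number of marks. This proves the claim at marked times. Passing to arbitrary times adds at most $2+2\sqrt{2N}$ to $\Lambda$, which is harmless because $r\le J$. ∎

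### C. Layers Beyond the Last Phase Remain Hidden

**Proposition 1.** *Consider a $K$-phase protocol with $1\le K<d$, at most $2T$ batches, and score bound (3), where $\tau\le1$. Put*
$$\bar T=\min\{T,d^3/\tau^2\},\qquad \eta_N=\big(d^5\bar T^2\ln N/(N\tau^2)\big)^{1/3}.$$
*If $\hat x$ is computed from the transcript and $\hat x_k$ is its component in layer $k$, then*
$$\mathbb E\max_{k>K}\cos^2\angle(\hat x_k,u_k)\le C\eta_N.$$
*Here $C$ depends only on $L,w$, and the cosine is zero if $\hat x_k=0$.*

*Proof.* We may assume $\eta_N\le1$. Draw $R$ as in Lemma 2, and set
$$r=\lceil\eta_Nm/(d\bar T)\rceil\le m,\qquad \theta=1/(12L\sqrt d).$$

*Step 1: An observer.* We introduce an observer who reads the transcript but never affects it. The observer knows $R$, a subspace $W\subset\mathbb R^m$ that is initially zero, and the restrictions of all $O_k$ to $W$. At the start of phase $j\ge1$ it is also told $u_j$. Put
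$$\mathcal E=O(\mathbb R^d\otimes W),\qquad \mathcal K_j=\operatorname{span}(u_1,\dots,u_j),$$
$$\phi=\|P_Wv\|^2,\qquad z_k=P_{\mathcal E}^\perp u_k=O(e_k\otimes P_W^\perp v),$$
with $\mathcal K_0=\mathcal K_{-1}=\{0\}$. Both $A$ and $A^\top$ preserve $\mathcal E$ and are known on it.

In phase $j$, the observer *absorbs* a finite set of known vectors by performing the following substep for $k=1,\dots,d$. It projects their layer-$k$ components onto $(\mathcal E+\mathcal K_j)^\perp$, obtaining vectors that span a subspace $V$ of layer $k$. It learns $O_k^\top$ on $V$, replaces $W$ by $W\oplus O_k^\top V$, and learns every $O_l$ on the new $W$.

Afterwards the absorbed vectors lie in $\mathcal E+\mathcal K_j$. A substep with $k\le j$ leaves $\phi$ unchanged, since $V\perp u_k$. A substep with $k>j$ increases $\phi$ by $\|P_Vz_k\|^2$.

*Step 2: The schedule.* Call each absorption a *stage*. The first stage absorbs the coordinate vectors of the parties in $R$. The observer then knows their data.

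In batch $s$, the observer first reads only the sampled parties' messages, and computes $(\Gamma_s)_R$. Let $s_0$ be the batch of the preceding stage, initially zero. It holds a stage if $s$ ends a phase or if
$$(N/r)\|(\Gamma_s-\Gamma_{s_0})_R\|_F^2>(\theta m)^2.$$
In that case it absorbs the sampled speaking rows of $\Gamma_s$ and of $X=\Gamma_{s-1}-\Gamma_{s_0}$. It then reads the remaining messages. After the last batch, a final stage in phase $K$ absorbs $\hat x$.

The maximum in the proposition is at most the final value of $\phi$.

Let $H$ count the stages. Their times are stopping times for the filtration $\sigma(O,R,\Pi_s)$. Since $(N/r)\|(\Gamma_s)_R\|_F^2\le NJ$, martingale orthogonality gives
$$\mathbb EH\le2+\min\{2T,\ K+1+NJ/(\theta m)^2\}\le C\bar T.$$
Also, $\dim W\le2rdH$ at the end.

*Step 3: Integration by parts.* Consider a substep with $k>j$ during a stage at batch $s$. Each disclosure so far has conditioned one $O_l$ on the image or preimage of known vectors. By induction, the observer's posterior for $O$ is the product of the Haar measures conditioned on these disclosures, weighted by $\prod_i\mathcal L_{i,s-1}$. The new sampled messages do not alter this weight, because their senders' data are known.

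The unweighted measure is invariant under left rotations of $O_k$ within $F=(O_kW)^\perp$. A skew generator $\Omega$ on $F$ changes $A$ at rate $\Omega A-A\Omega$. It changes $u_1$ only if $j=0$ and $k=1$, when layer 1 has not yet spoken. Thus the derivative of the log-weight is $\langle\Gamma_{s-1},\Omega A-A\Omega\rangle$.

Write $z=z_k$ and $y=P_Vz$. Choose an orthonormal basis $(f_a)$ of $F$ that starts with a basis of $V$. Along $f_af_b^\top-f_bf_a^\top$, the function $\langle z,f_a\rangle\langle z,f_b\rangle$ has derivative $\langle z,f_b\rangle^2-\langle z,f_a\rangle^2$. Integrate by parts, and sum over $a\le\dim V$ and all $b$. With $\mathbb E'$ denoting posterior expectation, we get
$$(m-\dim W)\,\mathbb E'\|y\|^2\le\dim V+\mathbb E'\langle\Gamma_{s-1},\Omega A-A\Omega\rangle, \tag{5}$$
where now $\Omega=yz^\top-zy^\top$.

This also holds in the first stage with zero score, and in the final stage with the final score. In both cases we set $X=0$.

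*Step 4: Bounding the derivative.* Split $\Gamma_{s-1}=\Gamma_{s_0}+X$. The matrix $\Omega A-A\Omega$ has nuclear norm at most $4L\|y\|$. Since $S$ is Hessenberg, this matrix annihilates $\mathcal E+\mathcal K_{j-1}$ and maps $\mathcal K_j$ into layer $j+1$, which is silent. Hence its speaking rows are orthogonal to $\mathcal E+\mathcal K_j$, and its silent rows are orthogonal to $\mathcal E+\mathcal K_{j-1}$.

The sampled speaking and silent rows of $\Gamma_{s_0}$ lie in these respective spaces, because each nonempty phase ends with a stage. Applying (4) to each side gives
$$|\langle\Gamma_{s_0},\Omega A-A\Omega\rangle|\le8L\Lambda\|y\|. \tag{6}$$

The increment $X$ has only speaking rows. The stopping rule and (4) give $\|X\|\le\sqrt2\theta m+\Lambda$.

Let $g^2\le1$ be the increase of $\phi$ over the whole stage. Let $z_l^-$ and $z_l^+$ be the values of $z_l$ before and after it. Then $\|z-z_k^\pm\|\le g$. Put $\Xi^2=\sum_l\|X^\top z_l^-\|^2$, and expand
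$$\langle X,\Omega A-A\Omega\rangle=y^\top XA^\top z-(Ay)^\top Xz-z^\top XA^\top y+(Az)^\top Xy.$$

In the first two terms, compare $z$ with $z_k^+$. This vector is orthogonal to the rows of $X_R$, which have been absorbed. So is $A^\top z_k^+$ when $k\ge j+2$. When $k=j+1$, the first term vanishes because $y$ lies in a silent layer. By (4), each of the two terms has modulus at most $L\|y\|(g\|X\|+\Lambda)$.

In the last two terms, compare $z$ with $z_k^-$, and use $Az_k^-=\sum_ls_{lk}z_l^-$. Each term has modulus at most $L\|y\|(g\|X\|+\Xi)$.

Together with (6), the derivative in (5) is at most $L\|y\|(6\theta mg+14\Lambda+2\Xi)$. Within a stage, $\sum\|y\|^2=g^2$, so $\sum\|y\|\le\sqrt d\,g$. The derivatives in one stage therefore sum to at most
$$mg^2/2+L\sqrt d\,g\,(14\Lambda+2\Xi). \tag{7}$$

*Step 5: Summation.* The vectors $z_l^-$ are determined by $(O,R,\Pi_{s_0})$. Doob's inequality and the conditional independence of the row increments give
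$$\mathbb E\Big[\sup_{t\ge s_0}\|(\Gamma_t-\Gamma_{s_0})^\top z_l^-\|^2\,\Big|\,O,R,\Pi_{s_0}\Big]\le4J\|z_l^-\|^2\le4J.$$
Hence $\mathbb E\sum_{\rm stages}\Xi^2\le4dJ\,\mathbb EH$.

Sum (5) over all substeps and apply (7). The Cauchy–Schwarz inequality, with $\sum_{\rm stages}g^2=\phi\le1$, gives for the final $\phi$
$$\frac m2\,\mathbb E\phi\le4rd\,\mathbb EH+L\sqrt{d\,\mathbb EH}\,\Big(14\sqrt{\mathbb E\Lambda^2}+4\sqrt{dJ}\Big).$$
Now $d\le N/r$, and $\eta_N\le1$ implies $\ln(NJ)\le C\ln N$. Therefore
$$\mathbb E\phi\le C\left(\frac{rd\bar T}{m}+\sqrt{\frac{d^3\bar T\ln N}{\tau^2r}}\right)\le C\eta_N.\qquad∎$$

### D. Proof of Theorem 2

We may assume that $E_K(S,\beta)>0$ and that $\eta$ is small. After an orthogonal change of basis, $S$ is upper Hessenberg and $\beta=e_1$. The span of $\beta,\dots,S^{K-1}\beta$ is not invariant, since it does not contain $x=(I-S)^{-1}\beta$. It therefore equals $\operatorname{span}(e_1,\dots,e_K)$. Thus $K<d$ and $E_K(S,\beta)^2=\sum_{k>K}x_k^2$.

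*Removing the diagonal.* Let $w=1+\lceil L/c\rceil$ and $P_0=\mathbf 1_w\mathbf 1_w^\top/w$. Define the *cloning* map
$$\operatorname{cl}(Y)=Y\otimes P_0-\frac{\operatorname{Diag}(Y)}{w-1}\otimes(I_w-P_0).$$
The matrix $\operatorname{cl}(Y)$ has zero diagonal and maps $t\otimes\mathbf 1_w$ to $(Yt)\otimes\mathbf 1_w$. It is orthogonally similar to the direct sum of $Y$ and scalars $-y_{ii}/(w-1)$. Cloning is linear, preserves the spectral norm, and multiplies $\|\cdot\|_1$ by $w$.

Take (2) with $m=\lfloor2n_0/(wd)\rfloor$ and $\sigma=\tau/\sqrt N$. Use the game
$$G=\operatorname{cl}(A+\sigma Z),\qquad b=\sqrt N\,u_1\otimes\mathbf 1_w,$$
padded with players whose rows, columns and benefits are zero. Then $\|b\|^2=wN\le n$. Without the noise, $G\in\mathfrak S$.

*Ordering the messages.* Place the clones of odd layers in one distant set, and those of even layers in the other. Let phase $j$ contain the messages of the corresponding side at times $(j-1)\Delta<t\le(j+1)\Delta$, with one batch per time.

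Such a message depends on the other side only through times at most $j\Delta$, which belong to earlier phases. Insert each padding player's message as soon as its causal predecessors have been listed. Phases $0,\dots,K$ cover all $T$ steps, so Lemma 1 and Proposition 1 apply.

*The error.* Let $\hat x$ be $\hat a$ averaged over clones, and let $\chi=\max_{k>K}\cos^2\angle(\hat x_k,u_k)$. The noiseless game has equilibrium $a^0=\sqrt N\sum_kx_ku_k\otimes\mathbf 1_w$. Comparing layers gives
$$\|\hat a-a^0\|\ge\sqrt{wN}\,E_K(S,\beta)(1-\chi),\qquad \mathbb E\chi\le C\eta. \tag{8}$$

Except with probability $e^{-N/2}$, we have $\|\sigma Z\|\le3\tau$. Then $G\in\mathfrak S^{3\tau}$, and the resolvent identity gives $\|a^*-a^0\|\le6M^2\tau\sqrt{wN}$.

Each layer of $(A+\sigma Z)^ku_1$ has a rotation-invariant law. A coordinate of a uniform unit vector in $\mathbb R^m$ exceeds $\sqrt{8\ln n/m}$ in modulus with probability at most $2n^{-4}$. A union bound shows that Assumption 1 fails with probability at most $2n^{-2}$.

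Average (8) over the remaining games, and use $wN\ge2n_0-wd$. This proves the second bound.

Under metric privacy, let $\sigma\to0$. The transcript law converges in total variation, so (8) holds for the noiseless games. This proves the first bound. ∎

### E. Proof of Theorem 3

We first show that
$$\sup_{S\in\mathfrak S,\ \|\beta\|=1}E_K(S,\beta)=E_K(\mathfrak S). \tag{9}$$
The left side is clearly at most the right side. Fix $0\le t<E_K(\mathfrak S)$, and put $f_{S,\beta}(p)=\|(I-S)^{-1}\beta-p(S)\beta\|^2$ for $\deg p<K$.

The closed sets $\{f_{S,\beta}\le t^2\}$ have empty intersection. Those belonging to $K$ distinct scalars in $[-c,c]$ have compact intersection. Hence finitely many pairs $(S_i,\beta_i)$ already give an empty intersection.

The functions are convex, so separation gives probability weights $\nu_i$ with $\sum_i\nu_if_{S_i,\beta_i}\ge t^2$ everywhere. Taking $S=\bigoplus S_i$ and $\beta=\bigoplus\sqrt{\nu_i}\beta_i$ proves (9). Appending a zero block makes the size even.

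For each fixed pair, $\eta\to0$ in Theorem 2 under either set of hypotheses. In (i), take $\Delta=1$ and $n_0=\lfloor n/2\rfloor$. The lower bounds now follow from (9).

The upper bounds follow from Theorem 1 with a fixed, nearly optimal polynomial. Enlarging the class by $3\tau$ changes its approximation error by $O(\tau)$. ∎

### F. Proofs of Theorem 4 and Corollary 1

(i) By Runge's theorem and conjugation symmetry, some polynomial $p$ satisfies $|1-(1-z)p(z)|\le1/4$ on $\Sigma$. For small $\delta$, it follows that $\|I-(I-S)p(S)\|\le1/2$ on $\mathfrak N^\delta$. Truncating the Neumann series gives $E_K(\mathfrak N^\delta)\to0$. Apply Theorem 1.

(ii) Let $\varrho=\sup_{z\in\mathcal U}|1-z|$. Filling the holes of $\mathcal U$ gives a simply connected, conjugation-symmetric domain with boundary in $\Sigma$. Let $\psi$ map the unit disc conformally onto it, with $\psi(0)=1$ and $\psi'(0)>0$. Then $\psi$ has real coefficients, and $\psi'(0)\le\varrho$ by Cauchy's estimate.

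Take $t<1$ close to 1, and let $q$ be a sufficiently long Taylor polynomial of $\psi(tz)$. Then $q$ maps the unit circle to within $\delta/2$ of $\Sigma$, and $q(\pm1)$ are within $\delta/2$ of real points of $\Sigma$. By Rouché's theorem, $1-q$ has only its simple zero at the origin in the closed disc. Thus, on the unit circle,
$$\frac1{1-q(z)}=-\frac1{q'(0)z}+\sum_{j\ge0}c_jz^j, \tag{10}$$
where $\sum_j|c_j|<\infty$ and $0<q'(0)\le\varrho$.

Use (2) with $d=2$ and $S=e_1e_2^\top$. Party $i$ of layer 1 holds row $i$ of $Q=O_1O_2^\top$ and entry $i$ of $u=O_1v$. For $h>\deg q$, define an orthogonal matrix on $\mathbb R^h\otimes\mathbb R^m$ by
$$U(e_l\otimes x)=e_{l+1}\otimes x\quad(l<h),\qquad U(e_h\otimes x)=e_1\otimes Qx.$$
Then $q(U)=B_0\otimes I+B_1\otimes Q$ for fixed matrices $B_0,B_1$.

Let $Q'$ be $Q$ with the noise of Lemma 1 added. Clone the system with matrix $B_0\otimes I+B_1\otimes Q'$ and benefit vector $\sqrt{hm}\,e_1\otimes u$, using $w'=1+\lceil\max_{|z|=1}|q(z)|/c\rceil$ clones. Take $m=\lfloor n/(w'h)\rfloor$, and pad with zero players.

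As in Section V-D, with probability tending to one this game lies in $\mathfrak N^\delta$ and satisfies Assumption 1. The noise moves its equilibrium by $O(\tau\sqrt n)$.

Assign the clones of all coordinates $(l,i)$ to party $i$ of layer 1. Their data are affine in that party's data, with an $\ell_1$ constant independent of $n$. No party of layer 2 ever speaks. Therefore every private algorithm, whatever its horizon, gives a protocol with $K=1$.

Since $n\tau^6/\ln n\to\infty$, Proposition 1 shows that every vector computed from the transcript has vanishing mean-square cosine with $O_2v=Q^\top u$. This is uniform in $T$.

By (10), block $h$ of $(I-q(U))^{-1}(e_1\otimes u)$ is within $\sum_{j\ge h-1}|c_j|$ of $-Q^\top u/q'(0)$. Hence
$$\liminf_n\inf_T\mathcal R_n(\mathfrak N^\delta,T)\ge1/\varrho-\sum_{j\ge h-1}|c_j|.$$
Letting $h\to\infty$ proves (ii).

For Corollary 1, take $3/2<M'<M$ and $\Sigma=\{|1-z|=1/M'\}\cup[-1/4,1/4]$. For small $\delta$ we have $\mathfrak N^\delta\subset\mathfrak S$, so (ii) gives the lower limit $M'$. Let $M'\uparrow M$. The zero estimate has error at most $M$. ∎

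## VI. Conclusions

For large signed games in the regime (1), we have identified the optimal private error after any fixed number of broadcasts with a polynomial approximation error. Under the stronger condition $n\tau^6/\ln n\to\infty$, we have also characterized the spectral classes that can be solved with unlimited time. We have not determined whether $n\tau^2/\ln n\to\infty$ suffices for that characterization. Classes restricted to nonnegative or sparse networks are not basis-free, and they remain outside these results.
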